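\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\centerline{\textbf{\Large The Uniformed Patroller Game with Bounded Memory}}
\bigskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\begin{abstract}
\noindent
In the Uniformed Patroller game, a Patroller defends $n$ locations from a base. The Attacker watches her visits to one location and then attacks it for $m$ periods. \citet{ACK} solved the game for a Patroller without memory. We determine how far their solution can be improved when she commits to a finite-state patrol with $K$ memory states at the base. For $m=2$ and every fixed $K\ge3$, the optimal interception probability is asymptotic to $\bigl(\sqrt{K(K-1)}-K+1\bigr)/n$, compared with $1/(4n)$ without memory. For every fixed even $m\ge4$, it is $(m-1)/(2n+\Theta(\sqrt n))$ throughout the range $2\le K\le\sqrt n$. Thus one bit gives the best possible leading term, and $\sqrt n$ states improve the second term by at most a constant factor. For $\sqrt n\le K\le n$ the second term has order $n/K$, up to a factor $\log^2K$.
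\end{abstract}

\section{Introduction}

In the patrolling games of \citet{AMP}, an attack needs $m$ consecutive periods, and it fails if the Patroller comes to the attacked location during one of them. \citet{ACK} gave the Patroller a uniform, so that an Attacker waiting at a location can see when she is there. He attacks once she has been away for $d$ periods, where the delay $d$ is his choice. She defends $n$ locations, each one step from her base, and she is assumed to be Markovian. For large $n$ they found that the interception probability is about $0.25/n$ when $m=2$ and about $1.09/n$ when $m=4$. In this paper we ask how much a given amount of memory can add.

To see why memory matters, suppose the Patroller never pauses. She then returns to a location only after an even number of periods, and an attack with $m=2$ and $d=2$ is never intercepted. So she must sometimes pause, although each pause wastes time. Memory lets her get more out of a pause, because afterwards she can favor the locations that she visited just before it.

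We allow the Patroller $K$ memory states at her base, and write $V_K$ for the interception probability that she can guarantee. Our first main result (Theorem~\ref{thm:two}) is that, for $m=2$ and every fixed $K\ge3$,
\[
\lim_{n\to\infty}nV_K=\sqrt{K(K-1)}-(K-1).
\]
An asymptotically optimal patrol divides the locations into $K$ districts and works in one district for a long time before changing. For $K=2$ we prove only that this expression is attainable. This already exceeds what she can get by remembering any amount about the times of her trips while choosing their destinations at random (see Table~\ref{tab}).

\begin{table}[h]
\centering
\begin{tabular}{ccccccc}
\hline\hline
no memory & times only & $K=2$ & $K=3$ & $K=4$ & $K=8$ & $K\to\infty$\\ \hline
$0.25$ & $\le0.4$ & $\ge0.414$ & $0.449$ & $0.464$ & $0.483$ & $0.5$\\
\hline\hline
\end{tabular}
\caption{The interception probability multiplied by $n$, for $m=2$ and $n\to\infty$.}
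\label{tab}
\end{table}

Longer attacks behave differently. Define the \emph{loss} $L_K$ by
\begin{equation}\label{eq:loss}
V_K=\frac{m-1}{2(n-1)+L_K}.
\end{equation}
The loss is always at least $1$. For fixed even $m\ge4$, a single bit of memory gives $L_2=O(\sqrt n)$. When $m=4$, for instance, it raises $1.09/n$ to $1.5/n$. Our second main result (Theorem~\ref{thm:lower}) is that, for an absolute constant $c>0$, all even $m$, and all $n$ and $K$,
\[
L_K\ge c\,\min\bigl\{\sqrt{n/m},\ n/K\bigr\}.
\]
So for fixed even $m\ge4$ the order of the loss does not change between $K=2$ and $K=\sqrt n$. For $\sqrt n\le K\le n$ we construct patrols that meet the bound up to a factor $\log^2K$ (Theorem~\ref{thm:all}).

We quote the Markovian results from \citet{ACK}; the journal version is \citet{ACKL}. The closest earlier result on memory that we know of is in Section~3.5 of \citet{AK}. There the Patroller remembers whether she has just paused, and for $n=3$, $m=2$ this raises the interception probability from about $0.101$ to about $0.136$. \citet{Lin} shows that perimeter patrollers lose nothing by being seen if their arrival times are suitably randomized. Our patrols with large memory have the same aim of making the Attacker's observations useless. Attackers who see the Patroller everywhere are studied by \citet{DPB} for Markovian patrols, and by \citet{Brazdil}, \citet{Regstar} and \citet{Kur} for patrols with memory. Representing memory by copies of a node is known as lifting \citep{CLP}, and it has been applied to patrolling by \citet{John}. The difficulty of fitting many memoryless processes into one schedule also arises in avoidance coupling \citep{Angel,BS}.

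Section~\ref{sec:analysis} defines the model. We treat $m=2$ in Section~\ref{sec:two}, odd $m$ in Section~\ref{sec:odd}, and the one-bit patrol for even $m\ge4$ in Section~\ref{sec:even}. Section~\ref{sec:lower} proves the general lower bound on the loss, and Section~\ref{sec:large} gives the patrols with large memory. Section~\ref{sec:cost} recomputes the cost of the uniform, and Section~\ref{sec:conclusion} states what remains open.

\section{Analysis}\label{sec:analysis}

The network is a star with center $C$ (the base) and $n\ge3$ ends (the locations). We take $m\ge2$ and put $k=m-1$. A \emph{patrol} is a stationary, irreducible, finite Markov chain $(X_t)$ whose states are assigned to nodes. Every node has at least one state, and each step stays at a node or follows an edge. A \emph{$K$-state patrol} has at most $K$ states at $C$. We put no limit on the number of states at the ends.

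For an end $A$ and $d\ge0$, let $q_d(A)$ be the probability that the Patroller was last at $A$ exactly $d$ periods ago. These numbers are non-increasing in $d$ and sum to $1$. A \emph{gap} of length $t\ge2$ at $A$ is a pair of visits to $A$ that are $t$ periods apart, with none in between. The probability that such a gap begins in a given period is
\[
g_t(A)=q_{t-1}(A)-q_t(A).
\]
If $q_d(A)>0$, an attack at $A$ with delay $d\ge1$ is intercepted with probability $Q(A,d)=1-q_{d+k}(A)/q_d(A)$. So we say that the patrol \emph{guarantees} $V$ if
\begin{equation}\label{eq:slack}
s_d(A):=q_d(A)-q_{d+k}(A)-Vq_d(A)\ge0\qquad\text{for all ends $A$ and all }d\ge1.
\end{equation}
The value $V_K=V_K(n,m)$ is the supremum of the guarantees of $K$-state patrols. It is a maximin value, in which the Patroller commits first.

All the patrols we construct are \emph{simple}: each end has one state, from which she returns to the center at once. These are Markovian patrols on a star whose center has been replaced by $K$ mutually adjacent bases. Under a simple patrol an attack on $C$ is always intercepted. Also, the visits to an end form a renewal process, so only the time since the last visit is of use to the Attacker. Under any patrol he can approach $Q(A,d)$ by choosing at random among many occasions on which she has been away for $d$ periods. Hence our bounds, in both directions, remain valid if he may use his whole presence-absence record.

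We need two general facts. The first accounts for the Patroller's time. Call a step from an end to the center a \emph{departure}. Let $\rho_A=q_1(A)$ be the probability of a departure from $A$ in a given step, and let $\rho=\sum_A\rho_A$. Then $\varepsilon=1-2\rho$ is the probability of staying at the same node.

\begin{lemma}\label{lem:account}
Suppose a patrol guarantees $V>0$. Put $\nu=V/k$ and $\lambda=1-2(n-1)\nu$. Then $V\le k/(2n-1)$, and
\[
\nu\le\lambda,\qquad \varepsilon\le\lambda,\qquad \sum_A\sum_{d\ge1}s_d(A)\le\frac{k\lambda}2,\qquad \sum_{A:\,\rho_A>2\nu}\rho_A\le\lambda .
\]
\end{lemma}

\begin{proof}
Let $\Delta_A=\rho_A-\nu(1-q_0(A))$. Summing \eqref{eq:slack} over $d$ gives
\[
0\le\sum_{d\ge1}s_d(A)=q_1(A)+\dots+q_k(A)-V(1-q_0(A))\le k\Delta_A .
\]
Since $\sum_Aq_0(A)\le1-\rho$, we have $0\le\sum_A\Delta_A\le\rho-\nu(n-1+\rho)$. As $\rho\le1/2$, this gives $\nu\le1/(2n-1)$, which is the same as $\nu\le\lambda$. It also gives $\varepsilon/2+\sum_A\Delta_A\le\lambda/2$. The other claims follow, the last because $\rho_A>2\nu$ implies $\Delta_A\ge\rho_A/2$.
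\end{proof}

The second fact converts return probabilities, which are easy to compute, into interception probabilities.

\begin{lemma}\label{lem:renewal}
For a simple patrol, let $u_t$ be the probability of being at the end $A$ in period $t$, given a visit in period $0$. Write $u_t=\gamma+e_t$ for $t\ge1$, where $\gamma>0$. Let $0<H<1$, $\xi\ge0$ and $\eta=\sum_{t\ge1}|e_t|(1-H)^{-t}$. Suppose that $H\eta\le\gamma$ and that, for all $t,d\ge1$,
\[
2\gamma+|e_t|(1-H)^{-t}\le H,\qquad e_{d+1}+\dots+e_{d+k}\ge-\xi(1-H)^d .
\]
Then $Q(A,d)\ge k(\gamma-H\eta)(1-H)^k-\xi$ for all $d\ge1$.
\end{lemma}

\begin{proof}
Let $S_t$ be the probability that the first return to $A$ takes more than $t$ periods, and let $f_t=S_{t-1}-S_t$. The renewal equation $u_t=f_t+\sum_{s=1}^{t-1}f_su_{t-s}$ becomes
\[
f_t=\gamma S_{t-1}+e_t-\sum_{s=1}^{t-1}f_se_{t-s}.
\]
We show by induction that $f_t\le HS_{t-1}$. If this holds before $t$, then $S_{s-1}\le S_{t-1}(1-H)^{-(t-s)}$ for $1\le s\le t$. So the last sum has absolute value at most $H\eta S_{t-1}$, and
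\[
f_t\le\bigl(\gamma+|e_t|(1-H)^{-t}+H\eta\bigr)S_{t-1}\le HS_{t-1}.
\]
The same estimate gives $f_t\ge(\gamma-H\eta)S_{t-1}+e_t$. Sum this over $t=d+1,\dots,d+k$, where $S_{t-1}\ge(1-H)^kS_d$, and divide by $S_d\ge(1-H)^d$.
\end{proof}

\subsection{Short attack duration ($m=2$)}\label{sec:two}

We first consider memory of times alone. Call a patrol \emph{blind} if the destinations of its trips are uniformly random ends, independent of each other and of the timing of the trips. The patrols with memory on the star in \citet{AK} are blind.

\begin{proposition}\label{prop:blind}
For $m=2$, a blind patrol with any number of states guarantees at most $\dfrac{2}{5(n-2)}$.
\end{proposition}

\begin{proof}
Let $p_t$ be the probability of a departure between periods $0$ and $1$ together with an arrival at an end in period $t$. Then $\sum_Ag_t(A)\le p_t/n$. At most two arrivals fall in periods $2,3,4$, so $\sum_Aq_{t-1}(A)\ge\rho(1-2/n)$ for $t=3,4,5$. A guarantee of $V$ therefore requires $p_t\ge(n-2)V\rho$ for these $t$.

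Write $E$ for a period at any end. After a departure, two of the three arrival times $3,4,5$ occur together only in the pattern $ECCECE$. Hence $p_3+p_4+p_5\le\rho+\Pr(ECCECE)$. Looking backwards from an arrival gives $p_3+p_4+p_5\le\rho+\Pr(ECECCE)$. Both patterns are counted in $p_5$, so adding the inequalities gives $2p_3+2p_4+p_5\le2\rho$. Thus $5(n-2)V\le2$.
\end{proof}

To do better, the Patroller must remember something about where she has been. Fix $K\ge2$, and divide the ends into $K$ districts whose sizes differ by at most one. Let $a=1-n^{-1/2}$ and $0<b\le a$. In the \emph{district patrol} her memory holds a current district. In each step, with probability $1-a$, it is redrawn uniformly. Independently, she leaves the center with probability $b$ and always returns from an end at once. Each trip goes to a uniformly random end of the district that is current on arrival. This is a simple $K$-state patrol.

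The district and the timing are independent Markov chains. So for an end in a district of size $n'$,
\begin{equation}\label{eq:district}
u_t=\gamma\bigl(1+(K-1)a^t\bigr)\bigl(1+(-1)^tb^{t-1}\bigr),\qquad \gamma=\frac{b}{(1+b)Kn'} .
\end{equation}

\begin{lemma}\label{lem:district}
Fix $K$ and $m$. If $u_{d+1}+\dots+u_{d+k}\ge k\gamma$ for all $d\ge1$, then the district patrol guarantees
\[
\frac{kb}{(1+b)n}\bigl(1-O(n^{-1/2})\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:district}, $|e_t|\le2K\gamma a^{t-1}$. Take $H=4K\gamma=O(1/n)$ and $\xi=0$. For large $n$ we have $|e_t|(1-H)^{-t}\le3K\gamma$ and $\eta\le2K\gamma/(1-H-a)=O(n^{-1/2})$. Lemma~\ref{lem:renewal} applies, and $Kn'=n+O(1)$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $m=2$ and $v_K=\sqrt{K(K-1)}-(K-1)$.
\begin{enumerate}
\item[(i)] For every fixed $K\ge2$, $\ nV_K\ge v_K-O(n^{-1/2})$.
\item[(ii)] For every $K\ge3$ and every $n$, $\ V_K\le v_K/(n-1)$.
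\end{enumerate}
In particular, $nV_K\to v_K$ as $n\to\infty$ for every fixed $K\ge3$.
\end{theorem}

\begin{proof}
(i) Use the district patrol with $b^2=(K-1)a^3/(1+(K-1)a^3)$. Then $b\le a$ for large $n$. For even $t$, \eqref{eq:district} gives $u_t\ge\gamma$. It gives the same for odd $t\ge3$, because
\[
b^{t-1}\le b^2a^{t-3}\le\frac{(K-1)a^t}{1+(K-1)a^t}.
\]
Since $b=\sqrt{1-1/K}-O(n^{-1/2})$, we have $b/(1+b)=v_K-O(n^{-1/2})$. Now apply Lemma~\ref{lem:district}.

\medskip
(ii) Suppose a $K$-state patrol guarantees $V>0$, and put $v=(n-1)V$. We estimate $\sum_A\sqrt{g_3(A)}$ in two ways. Summing \eqref{eq:slack} over $d\ge2$ gives $q_2(A)\ge V(1-q_0(A)-q_1(A))$, and the case $d=2$ gives $g_3(A)\ge Vq_2(A)$. Since $\sum_A(q_0(A)+q_1(A))\le1$,
\begin{equation}\label{eq:g3}
\sum_A\sqrt{g_3(A)}\ge V\sum_A\bigl(1-q_0(A)-q_1(A)\bigr)\ge v .
\end{equation}

For center states $i,j$, let $\pi_i=\Pr(X_0=i)$ and $\varphi_{ij}=\Pr(X_0=i,X_1=j)$. Define $x_i,y_i\in[0,1]$ by
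\[
\sum_j\varphi_{ij}=\pi_ix_i^2,\qquad \sum_j\varphi_{ji}=\pi_iy_i^2 .
\]
Given $X_0=i$, let $\alpha_i(A)$ and $\beta_i(A)$ be the probabilities of being at $A$ in periods $-1$ and $1$ respectively. Their sums over $A$ are $1-y_i^2$ and $1-x_i^2$. A gap of length $3$ must have the form $ACCA$, and $\varphi_{ij}\le\sqrt{\pi_i}\,x_i\sqrt{\pi_j}\,y_j$. So the Markov property gives
\[
g_3(A)=\sum_{i,j}\alpha_i(A)\varphi_{ij}\beta_j(A)\le\Bigl(\sum_i\alpha_i(A)\sqrt{\pi_i}\,x_i\Bigr)\Bigl(\sum_j\beta_j(A)\sqrt{\pi_j}\,y_j\Bigr).
\]
Bound the square root of this product by the mean of its two factors, and sum over $A$. Since $x(1-y^2)+y(1-x^2)=(x+y)(1-xy)$, we obtain from \eqref{eq:g3} that
\begin{equation}\label{eq:F}
v\le\sum_i\sqrt{\pi_iF_i},\qquad F_i=\tfrac14(x_i+y_i)^2(1-x_iy_i)^2 .
\end{equation}
Put $w_i=(x_i^2+y_i^2)/2$ and $z_i=x_iy_i\le w_i$, so that $F_i=\frac12(w_i+z_i)(1-z_i)^2$.

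For $0<r\le1/3$, let $\ell_r(w)=(1-r)\bigl((1-3r)w+2r^2\bigr)$. This line is tangent to $w(1-w)^2$ at $r$, and
\begin{equation}\label{eq:tangent}
\ell_r(w)-w(1-w)^2=(w-r)^2(2-2r-w)\ge0\qquad(0\le w\le1).
\end{equation}
By Lemma~\ref{lem:account}, $\sum_i\pi_iw_i\le\varepsilon\le1-2v$, and hence also $\sum_i\pi_i\le1-\rho\le1-v$. Therefore
\begin{equation}\label{eq:D}
\sum_i\pi_i\ell_r(w_i)\le D_r(v):=(1-r)\bigl((1-3r)(1-2v)+2r^2(1-v)\bigr).
\end{equation}

Take $r=1-\sqrt{1-1/K}$, so that $Kr(2-r)=1$ and $v_K=(1-r)/(2-r)$. Suppose that $F_i\le\ell_r(w_i)$ for all $i$. Then \eqref{eq:F}, \eqref{eq:D} and the Cauchy--Schwarz inequality give $v^2\le KD_r(v)$. The right side decreases in $v$, and substitution shows that $v_K^2=KD_r(v_K)$. Hence $v\le v_K$, as required.

The identity
\[
\ell_r(w_i)-F_i=\bigl(\ell_r(z_i)-z_i(1-z_i)^2\bigr)+(w_i-z_i)\bigl((1-r)(1-3r)-\tfrac12(1-z_i)^2\bigr)
\]
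shows that $F_i\le\ell_r(w_i)$ whenever $(1-r)(1-3r)\ge1/2$. This holds for all $r\le0.134$, which settles $K\ge4$.

Let $K=3$, so that $r=1-\sqrt{2/3}$. The inequality of arithmetic and geometric means gives $F_i\le h(w_i)$, where $h(w)=2(1+w)^3/27$ is convex. There are two cases.

First suppose that every $w_i\le1/3$. If $w_i\le1/5$, then $(w_i+z)(1-z)^2$ increases on $0\le z\le w_i$, so $F_i\le w_i(1-w_i)^2\le\ell_r(w_i)$. On $[1/5,1/3]$ we have $h\le\ell_r$ by convexity. Indeed, $h(1/5)=\frac15(\frac45)^2\le\ell_r(1/5)$ by \eqref{eq:tangent}, and $h(1/3)<0.176<\ell_r(1/3)$. So again $F_i\le\ell_r(w_i)$ for all $i$.

Now suppose that $w_1>1/3$, say. We use the line $\ell_{1/8}$, for which $F_i\le\ell_{1/8}(w_i)$ always holds. For state $1$ we have the stronger bound
\[
F_1\le\tfrac67\,\ell_{1/8}(w_1)=\tfrac{15}{32}w_1+\tfrac3{128}.
\]
On $[1/3,1/2]$ this follows by convexity from $h(1/3)<23/128$ and $h(1/2)=1/4<33/128$. For $w_1\ge1/2$ it follows from $F_1\le1/4$, which holds because $x_1+y_1\le1+x_1y_1$. The Cauchy--Schwarz inequality now gives $v^2\le\frac{20}7D_{1/8}(v)$. Since $\frac{20}7D_{1/8}(v_3)<0.201<v_3^2$, we conclude that $v<v_3$.
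\end{proof}

Since $v_2=\sqrt2-1>2/5$, for large $n$ one bit that names a district is worth more than any amount of memory in a blind patrol.

\subsection{Odd attack duration}\label{sec:odd}

For odd $m$ there is almost nothing to gain. The random walk of \citet[Proposition~2]{ACK} guarantees $1-(1-1/n)^j$, where $j=(m-1)/2$. This is at least $j/(n-1+j)$, because $(1-1/n)^{-j}\ge1+j/(n-1)$. Together with Lemma~\ref{lem:account}, this gives $1\le L_K\le m-1$ for every $K$.

\subsection{Even attack duration $m\ge4$}\label{sec:even}

When $m\ge4$, every attack covers at least one possible return time of each parity. The extra even returns produced by working in one of two districts can then make up for the missing odd returns, so pauses can be very rare.

\begin{proposition}\label{prop:bit}
For every fixed even $m\ge4$, $\ L_2=O(\sqrt n)$.
\end{proposition}

\begin{proof}
Use the district patrol with $K=2$ and $b=a$. By \eqref{eq:district},
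\[
e_t/\gamma=a^t+(-1)^ta^{t-1}(1+a^t).
\]
Sum over $t=d+1,\dots,d+k$. The second terms alternate in sign and decrease in size, so their sum is at least $-2a^d$. Since $k\ge3$, the first terms sum to at least $a^d(a+a^2+a^3)$, which exceeds $2a^d$ for large $n$. Lemma~\ref{lem:district} gives $V_2\ge\frac k{2n}(1-O(n^{-1/2}))$.
\end{proof}

\subsection{A lower bound on the loss for all even $m$}\label{sec:lower}

We now show that Proposition~\ref{prop:bit} cannot be improved without a great deal more memory. A patrol with small loss must have about as many short odd gaps as short even gaps (Lemma~\ref{lem:gaps}). But it seldom pauses, so over long stretches its visits all have the same parity. We show that a patrol with few states cannot hide this from the individual ends (Lemma~\ref{lem:rank}).

Let $G(N)=\sum_A\sum_{t=2}^Ng_t(A)$. This is the \emph{rate}, or long-run number per period, of gaps of length at most $N$. Let $G_e(N)$ and $G_o(N)$ be the parts that come from even and odd lengths.

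\begin{lemma}\label{lem:gaps}
Let $m$ be even. In the notation of Lemma~\ref{lem:account}, for every $N\ge1$,
\[
G(N)\le\tfrac12\nu N+k\lambda,\qquad |G_e(N)-G_o(N)|\le3k\lambda .
\]
\end{lemma}

\begin{proof}
Write $q_d$, $g_t$, $s_d$ for the sums over $A$. By \eqref{eq:slack},
\[
W_d:=g_{d+1}+\dots+g_{d+k}=Vq_d+s_d .
\]
By Lemma~\ref{lem:account}, $Vq_d\le k\nu/2\le k\lambda/2$ and $\sum_ds_d\le k\lambda/2$. In particular $W_d\le k\lambda$. Adding the first $\lceil N/k\rceil$ terms of $W_1,W_{1+k},W_{1+2k},\dots$ gives the bound on $G(N)$.

Since $q_d$ is non-increasing, the sum $\sum_{d=1}^{N-1}(-1)^{d+1}W_d$ has absolute value at most $Vq_1+\sum_ds_d\le k\lambda$. As $k$ is odd, the coefficient of $g_t$ in this sum is $(-1)^t$ for $k<t\le N$. For $t\le\min\{k,N\}$ it is $(-1)^t$ or $0$. For $t>N$ it has absolute value at most $1$, and it vanishes for $t\ge N+k$. So the sum differs from $G_e(N)-G_o(N)$ by at most $W_1+W_N\le2k\lambda$.
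\end{proof}

For the next lemma, let any set of transitions from end states to center states be \emph{marked}. Let $I_t(A)$ be the indicator that $(X_t,X_{t+1})$ is a marked departure from $A$, and put
\[
p_s=\sum_A\E[I_0(A)I_s(A)],\qquad Y_A=\sum_{t=1}^T(-1)^tI_t(A),\qquad Y=\sum_AY_A .
\]

\begin{lemma}\label{lem:rank}
If a $K$-state patrol has $\E I_0(A)\le\kappa$ for every end $A$, then for every $T\ge1$,
\begin{equation}\label{eq:rank}
2\sum_{s=1}^{T-1}(-1)^s(T-s)p_s\ge\frac{\E Y^2}{n}-(K+1)\kappa T .
\end{equation}
\end{lemma}

\begin{proof}
The $n\times n$ matrix with entries $\E[Y_AY_B]$ is positive semidefinite. It equals $TD+R+R^{\top}$, where $D$ is diagonal with entries $\E I_0(A)$ and
\[
R_{AB}=\sum_{s=1}^{T-1}(-1)^s(T-s)\,\E[I_0(A)I_s(B)].
\]
By the Markov property, for $s\ge1$,
\[
\E[I_0(A)I_s(B)]=\sum_i\Pr\bigl(I_0(A)=1,\ X_1=i\bigr)\,\E[I_s(B)\mid X_1=i],
\]
where $i$ runs over the center states. The first factor does not depend on $s$, so $R$ has rank at most $K$. The quadratic form of $R+R^{\top}$ vanishes on the kernel of $R$, so $R+R^{\top}$ has at most $K$ negative eigenvalues. Each of them is at least $-\kappa T$. Evaluating the form at the all-ones vector shows that the largest eigenvalue is at least $\E Y^2/n-\kappa T$. The left side of \eqref{eq:rank} is the trace of $R+R^{\top}$, which is the sum of the eigenvalues.
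\end{proof}

Lemma~\ref{lem:gaps} concerns consecutive visits, while Lemma~\ref{lem:rank} concerns all pairs of departures. A burst of visits to one end creates many more pairs than gaps. We use the marking to remove such bursts.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every even $m$ and all $n$ and $K$,
\[
L_K\ge c\,\min\bigl\{\sqrt{n/m},\ n/K\bigr\}.
\]
\end{theorem}

\begin{proof}
Suppose not. Then there is a sequence of games and patrols whose losses $L=k/V-2(n-1)=\lambda/\nu\ge1$ satisfy $L\max\{K,kL\}=o(n)$. Choose even integers $T$ with $\max\{K,kL\}=o(T)$ and $T=o(n/L)$. Along the sequence,
\begin{equation}\label{eq:scales}
2n\nu\to1,\qquad K=o(T),\qquad k\lambda=o(\nu T),\qquad \nu T\le\lambda T=o(1).
\end{equation}

Mark a transition from $A$ to a center state $i$ if $\rho_A\le2\nu$ and the chain started at $i$ visits $A$ within $T$ steps with probability at most $1/9$. We apply Lemma~\ref{lem:rank} with $\kappa=2\nu$.

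Consider first the right side of \eqref{eq:rank}. An unmarked departure either leaves an end with $\rho_A>2\nu$, or has probability more than $1/9$ of starting a gap of length at most $T+1$. By Lemmas~\ref{lem:account} and~\ref{lem:gaps}, unmarked departures have rate at most $\lambda+9G(T+1)=o(1)$. With probability at least $1-T\varepsilon=1-o(1)$, the Patroller changes node in each of the steps $t=1,\dots,T$. She then makes $T/2$ departures, all at times of the same parity. Hence $\E|Y|\ge(\frac12-o(1))T$. By \eqref{eq:scales}, the right side of \eqref{eq:rank} is at least
\begin{equation}\label{eq:half}
\bigl(\tfrac12-o(1)\bigr)\nu T^2 .
\end{equation}

For the left side, let $N<T$, and let $P(N)$ be the sum of $p_s$ over even $s\le N$. By a \emph{pair} we mean two marked departures from the same end, at most $N$ periods apart. Thus $P(N)$ is the rate of pairs at even distance. Call a pair \emph{adjacent} if no marked departure from that end lies between its members.

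The adjacent pairs of an end $A$ span non-overlapping time intervals. Each interval begins with a gap at $A$, and it is made up of gaps at $A$ and steps that stay at $A$. So adjacent pairs have rate at most $G(N)$. An interval of even length contains a stay, an even gap, or two odd gaps. So adjacent pairs at even distance have rate at most
\[
\varepsilon+G_e(N)+\tfrac12G_o(N)=\varepsilon+\tfrac34G(N)+\tfrac14\bigl(G_e(N)-G_o(N)\bigr).
\]
Now take a pair with $j\ge1$ marked departures from the same end between its members. It starts with an adjacent pair, and each of these $j$ departures is followed by a return within $T$ steps. By the marking rule and the strong Markov property, such pairs have rate at most $9^{-j}G(N)$. The sum over $j$ is $G(N)/8$. Lemma~\ref{lem:gaps} therefore gives
\[
P(N)\le\varepsilon+\tfrac78G(N)+\tfrac34k\lambda\le\tfrac7{16}\nu N+3k\lambda .
\]
Dropping the terms with odd $s$, the left side of \eqref{eq:rank} is at most
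\[
2\sum_{N=1}^{T-1}P(N)\le\tfrac7{16}\nu T^2+6k\lambda T=\bigl(\tfrac7{16}+o(1)\bigr)\nu T^2 .
\]
This contradicts \eqref{eq:half}.
\end{proof}

\subsection{Patrols with large memory}\label{sec:large}

It remains to show that the term $n/K$ in Theorem~\ref{thm:lower} is nearly attained. The Patroller will sweep through many districts in cyclic order, occasionally jumping backwards. We tune the jumps so that her probability of returning after $t$ periods is almost constant in $t\ge2$.

For a large integer $N$, put $\omega=1/(2N)$ and $M=\lfloor N/(6\ln N)\rfloor$. Consider a walk $(Z_t)$ on the integers with $Z_0=0$. From an even $x$ it moves to $x+1$. From an odd $x$ it moves to $x+1$ with probability $p_0$, and makes a \emph{jump of size $j$} to $x+1-j$ with probability $p_j$, for $2\le j\le M$. Let $J_t$ be the number of jumps in the first $t$ steps.

\begin{lemma}\label{lem:walk}
The probabilities can be chosen so that $1-p_0\le1/(2M)$ and, for $2\le t\le M$,
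\[
\Pr(Z_t=0)=\omega,\qquad \E[J_t;\,Z_t=0]\le5\omega .
\]
\end{lemma}

\begin{proof}
Call a path of permitted moves from $0$ to $0$ a loop. Its length is the sum of its jump sizes. Give a jump of size $j$ a weight $\mu_j$, and give a loop the product of the weights of its jumps. Exactly $\lfloor t/2\rfloor$ loops of length $t$ have a single jump. The other loops of length $t$ have a total weight $R_t$ that involves only the $\mu_j$ with $j<t$. So we can define $\mu_2,\dots,\mu_M$ successively by
\[
\lfloor t/2\rfloor\mu_t+R_t=\omega .
\]
We claim that $0\le\mu_t\le3\omega/t$. Assume this for smaller indices, and note that $\sum_{j=2}^M3\omega/j\le1/(4M)$. A loop is determined by the times and sizes of its jumps. By symmetry in the sizes, the loops of length $t$ with $i\ge2$ jumps have total weight at most
\begin{equation}\label{eq:loops}
\binom ti\frac it\sum_{j_1+\dots+j_i=t}j_1\mu_{j_1}\cdots\mu_{j_i}\le3\omega\binom{t-1}{i-1}(4M)^{-(i-1)} .
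\end{equation}
Hence $0\le R_t\le3\omega(e^{1/4}-1)<\omega$. Since $\lfloor t/2\rfloor\ge t/3$, the claim follows. Now \eqref{eq:loops} also holds for $i=1$. Multiplying it by $i$ and summing gives at most $3\omega\cdot\frac54e^{1/4}<5\omega$.

To turn the weights into probabilities we use exponential tilting. Put $p_j=\mu_j\,p_0^{-\lfloor(j-1)/2\rfloor}$. The total $p_0+\sum_jp_j$ exceeds $1$ at $p_0=1$. At $p_0=1-1/(2M)$ it is at most $1-\frac1{2M}+\frac43\cdot\frac1{4M}<1$. So it equals $1$ for some $p_0$ in between. A jump of size $j$ passes downwards over $\lfloor(j-1)/2\rfloor$ edges $\{x,x+1\}$ with $x$ odd. A loop crosses each such edge equally often in both directions, and each upward crossing has probability $p_0$. So the probability of a loop equals its weight, and both assertions follow.
\end{proof}

\begin{proposition}\label{prop:large}
For every fixed $m$, $\ L_K=O\bigl((n/K)\log^2K\bigr)$ uniformly for $2\le K\le n$.
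\end{proposition}

\begin{proof}
The Markovian patrol of \citet[Proposition~1]{ACK} guarantees $2n-1-2\sqrt{n(n-1)}\ge1/(4n)$ for $m=2$, and hence for longer attacks. So we may assume that $K$ exceeds a large constant. Put $B=\lceil n/K\rceil$ and $N=\lceil n/B\rceil$. Then $K/2\le N\le K$ and $n\le NB\le n(1+2/K)$. Divide the ends into $N$ nonempty districts of size at most $B$, and put
\[
\delta=\frac{12\ln N}M=\Theta\Bigl(\frac{\log^2K}{K}\Bigr).
\]

Identify the even residues modulo $2N$ with the districts, and the odd residues with the center states. At an even residue the Patroller is at a uniformly random end of that district. She follows the walk of Lemma~\ref{lem:walk} modulo $2N$, with one change. In each period at the center she \emph{restarts} with probability $\delta$, drawing her next residue from a law $\pi$. This law has mass $w/N$ at each even residue and $(1-w)/N$ at each odd one, where $w\in(0,1/2)$ solves
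\[
w=(1-w)\Bigl((1-\delta)\Bigl(1-\sum_{j\text{ odd}}p_j\Bigr)+\delta w\Bigr).
\]
A solution exists by continuity, and $w=1/2-O(\delta)$. This equation and the invariance of the chain under shifts by $2$ show that $\pi$ is stationary. We have defined a simple $K$-state patrol.

Let $U_t$ be the probability of being at residue $0$ in period $t$, starting from $0$. Put $\gamma_0=w/N=\omega(1-O(\delta))$. Let $b_t$ be the number of times $s<t$ at which $Z_s$ is odd. From the first restart onwards the residue has law $\pi$, so
\begin{equation}\label{eq:restart}
U_t-\gamma_0=\E\bigl[(1-\delta)^{b_t};\ Z_t\equiv0 \bmod 2N\bigr]-\gamma_0\,\E\bigl[(1-\delta)^{b_t}\bigr].
\end{equation}
The parity of the walk changes at every step that is not a jump, and even positions are never consecutive. Hence $(t-1)/2\le b_t\le t/2+J_t$, and
\[
(1-\delta)^{b_t}=(1-\delta)^{t/2}\bigl(1+O(\delta(1+J_t))\bigr).
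\]

Let $2\le t\le M$. Each step is a jump with conditional probability at most $1/(2M)$, so $\E J_t\le1/2$ and $\E e^{J_t}\le3$. To reach a nonzero multiple of $2N$ the walk needs at least $2N/M\ge12\ln N$ jumps, which has probability at most $3N^{-12}$. By Lemma~\ref{lem:walk}, both terms on the right of \eqref{eq:restart} therefore equal $\omega(1-\delta)^{t/2}(1+O(\delta))$. For $t>M$, \eqref{eq:restart} gives
\[
|U_t-\gamma_0|\le(1-\delta)^{(t-1)/2}\le2N^{-3}e^{-\delta t/4}.
\]
So $|U_t-\gamma_0|=O(\delta\gamma_0e^{-\delta t/4})$ for all $t\ge2$.

An end in a district of size $n'$ has $u_t=U_t/n'$. With $\gamma=\gamma_0/n'$, we have $e_1=-\gamma$ and $|e_t|=O(\delta\gamma e^{-\delta t/4})$ for $t\ge2$. Take $H=4\gamma\le2/N$. For large $N$ we have $(1-H)^{-1}\le e^{\delta/8}$, so $|e_t|(1-H)^{-t}\le2\gamma$ and $\eta=O(\gamma)$. Lemma~\ref{lem:renewal} applies with $\xi=O(k\delta\gamma)$ and gives
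\[
Q(A,d)\ge k\gamma(1-O(\delta))\ge\frac{kw}{NB}(1-O(\delta))=\frac k{2n}(1-O(\delta)).
\]
Hence $L_K=O(n\delta)$.
\end{proof}

We can now describe the whole trade-off between memory and loss.

\begin{theorem}\label{thm:all}
Fix an even attack duration $m$. There are constants $c_1,c_2>0$, depending only on $m$, with the following properties.
\begin{enumerate}
\item[(i)] If $m\ge4$ and $2\le K\le\sqrt n$, then $c_1\sqrt n\le L_K\le c_2\sqrt n$.
\item[(ii)] If $m\ge4$ and $\sqrt n\le K\le n$, or if $m=2$ and $2\le K\le n$, then
\[
c_1\frac nK\le L_K\le c_2\frac nK\log^2K .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The loss is non-increasing in $K$, so the upper bounds follow from Propositions~\ref{prop:bit} and~\ref{prop:large}. For $m\ge4$ the lower bounds follow from Theorem~\ref{thm:lower}. For $m=2$ and $K\ge3$, Theorem~\ref{thm:two} gives
\[
L_K\ge(n-1)\Bigl(\sqrt{K/(K-1)}-1\Bigr)\ge\frac{n-1}{2K},
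\]
and for $K=2$ we use $L_2\ge L_3$.
\end{proof}

\subsection{The cost of a uniform when the Patroller has memory}\label{sec:cost}

Let $\tilde V$ be the interception probability that can be guaranteed when the Attacker observes nothing. The expected number of ends visited in $m$ consecutive periods is at most $(1-\rho)+(m-1)\rho\le m/2$, so $\tilde V\le m/(2n)$. For fixed $m$, the stationary random walk attains this asymptotically. Our results therefore give the following.

\begin{proposition}
For fixed $m$ and $K$,
\[
\lim_{n\to\infty}\frac{\tilde V}{V_K}=
\begin{cases}
1+\sqrt{K/(K-1)}, & m=2,\ K\ge3,\\[2pt]
m/(m-1), & m\ge3,\ K\ge2.
\end{cases}
\]
\end{proposition}

For a Markovian Patroller, \citet{ACK} obtained the factor $4$ for $m=2$ and the factor $m/(m-1)$ for odd $m$. One bit of memory extends the second formula to every even $m\ge4$. No fixed amount of memory extends it to $m=2$, although three states already reduce the factor $4$ to about $2.22$.

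\section{Conclusion}\label{sec:conclusion}

We have measured how much the Uniformed Patroller gains from a given amount of memory when there are many locations and the attack duration is fixed. Against odd durations she gains almost nothing. Against even durations $m\ge4$ she gains almost everything from one bit, and she needs more than order $\sqrt n$ states to reduce the order of the remaining loss. Against $m=2$ the leading term keeps improving with $K$, and we found it exactly for every $K\ge3$.

Two questions remain. For $m=2$ and $K=2$, our bounds place the limit points of $nV_2$ between $\sqrt2-1$ and $\sqrt6-2$, and we do not know whether the district patrol is asymptotically optimal. We also do not know whether the factor $\log^2K$ in Theorem~\ref{thm:all} can be removed.

\end{document}
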